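\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf FIRING TIMES OF WEAKLY NOISY NETWORKS WITH DELAYED FAST INHIBITION: LAST PASSAGE PERCOLATION AND DEPARTURES FROM THE $1/N$ LAW OF PRECISION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a strongly connected network of $N$ identical Poisson-driven neurons. Each neuron inhibits itself and some others through delayed fast {\em Cl}-type synapses. The network starts from rest, the noise is weak, and the delays are close to one another and shorter than the mean interspike interval (ISI), the self-delay being the longest. We prove that, with high probability and for exponentially many cycles, the firing times are exactly the last passage times of an array of ISIs of the isolated neuron.

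For equal delays, in the weak noise limit, the time of a late spike number $k$ is Gaussian with variance $Dk\sigma^2$. Here $\sigma^2$ is the ISI variance of the isolated neuron, and $D$ depends on the wiring alone. The theory of weakly coupled oscillators gives $D=1/N$ for regular networks. We prove that $D\ge cd/(N\ln d)$ if every neuron has at least $d\ge2$ targets. For $d$-regular networks with a nearly optimal spectral gap, including large random ones, we prove $D\ge N^{-\epsilon(d)}$, where $\epsilon(d)\to0$ as $d\to\infty$.

For a one-way ring whose connections are slightly faster than its self-connections, we find $D$ exactly, and $D\sim\frac12\sqrt{\pi/N}$. In a joint limit of weak noise and large size, the firing front of this ring converges to the Airy$_1$ process of the Kardar--Parisi--Zhang class.
\end{abstract}

\section{Introduction}

Many biological rhythms are more regular than the cells which produce them. The accepted explanation is that synchronized cells average their independent noises, \cite{Clay1979,Enright1980,Needleman2001}. Let one cycle of an isolated cell have variance $\sigma^2$, and write the variance accumulated by a network in $k$ cycles as $Dk\sigma^2$. For $N$ identical oscillators with weak smooth coupling and weak noise, synchronized in phase, one has $D=1/N$ whenever the incoming and outgoing couplings of each unit balance, \cite{Masuda2010,Kori2012}. This covers complete graphs, regular graphs and one-way rings alike. In that theory, the law fails only if some units have more influence than others, because of the wiring or of disorder in frequencies, \cite{Masuda2010,Cross2012}.

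Does a rhythm maintained by fast inhibition average noise in this way? The question matters because fast shunting inhibition between interneurons is a basic mechanism of the gamma rhythm, \cite{Bartos2007}. A shunting impulse erases the excitation which its target has collected, so it cannot be treated as a weak perturbation.

Vidybida and Shchur \cite{VS} treated such an impulse exactly for one neuron with a delayed feedback line. They expressed the probability density function (pdf) and the moments of its interspike intervals (ISIs) through those of the neuron without feedback. Renewal input was considered later in \cite{SV}. Feedback through intermediate neurons is named in \cite{VS} as a source of temporal structure, but neither paper analyzes it.

In this paper, we obtain the corresponding relation for networks of such neurons. We assume weak noise, a start from rest, and nearly equal delays which are shorter than the mean ISI, see Sec.~\ref{methods}. The next spike of a neuron is then timed by the {\em last} inhibitory impulse of the current cycle. As a result, for exponentially many cycles the firing times are last passage times, see Eq.~(\ref{lpp}) and Theorem~\ref{th1}. For equal delays, this gives a model-independent constant $D$, see Theorem~\ref{th2}.

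Further, we show that for equal delays the $1/N$ law fails in every sequence of networks whose minimal out-degree grows, see Theorem~\ref{th3}. In well-mixed networks of growing degree, such as random regular ones, the gain of precision is smaller than any power of $N$, see Theorem~\ref{th4}.

Finally, we solve a one-way ring whose connections are slightly faster than the feedback lines. Its period and its constant $D\sim\frac12\sqrt{\pi/N}$ are given in Theorem~\ref{th5}. For a long ring with sufficiently weak noise, firing times have Tracy--Widom fluctuations of order $k^{1/3}$ in an explicit range of $k$, see Theorem~\ref{th6}.

The closest earlier work on the network side is that of Nishimura and Friedman \cite{NF}, who proved that delayed resetting pulses synchronize noise-free oscillators. Kardar--Parisi--Zhang (KPZ) scaling in lattices of smooth oscillators has been obtained by continuum approximation and simulation, \cite{GC}. Recursions of the form (\ref{rec}) and their central limit theorems are classical for discrete event systems, \cite{Resing1990}. Ideas taken from the theory of fronts and growth models are credited where they are used.

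\section{Methods}\label{methods}
\subsection{Class of neuronal models}

As in \cite{VS}, $p^0(t)$ denotes the ISI pdf of a neuron without inhibition, $P^0(t)=\int_t^\infty p^0(s)\,ds$, and $W_1^0$ is the mean ISI. Let $\xi$ have pdf $p^0$ and variance $\sigma^2$, and put $\eta=(\xi-W_1^0)/\sigma$. We impose the following conditions.
\begin{itemize}
\item CondA: The neurons are identical and deterministic. They are driven by independent Poisson streams of excitatory impulses, all with the same intensity $\lambda$ and height $h$.
\item CondB: Firing returns a neuron to its resting state, in which all earlier input is forgotten.
\item CondC (weak noise): The neuron belongs to a family along which $\sigma\to0$, $W_1^0\to W\in(0,\infty)$, and $\eta$ converges in law to a standard normal variable. Also, $\E e^{c_0|\eta|}\le C_0$ with fixed $c_0,C_0>0$.
\end{itemize}

The perfect integrator with threshold $n\to\infty$ and $\lambda=n/W$ satisfies CondC, because its ISI is a sum of $n$ exponential variables.

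So does the leaky integrate-and-fire neuron with relaxation time $\tau$ and threshold $V_0$, if $h\to0$ with $I=\lambda h\tau>V_0$ fixed. Indeed, the voltage $V(t)$ without threshold has mean $I(1-e^{-t/\tau})$, which crosses $V_0$ with positive slope at some time $W$. On $[0,2W]$, the martingale $e^{t/\tau}(V-\E V)$ has jumps and variance of order $h$. Bernstein's maximal inequality gives $\Prob(|\xi-W|>x\sqrt h)\le2e^{-cx^2}$ for $x\sqrt h\le W$. The remaining tail obeys $P^0(2jW)\le P^0(2W)^j$, since $V\ge0$. By the functional central limit theorem, $(\xi-W)/\sqrt h$ has a nondegenerate normal limit. Hence CondC holds, with $\sigma$ of order $\sqrt h$.

\subsection{Type of connections}

The neurons are joined by lines, at most one for each ordered pair. We write $j\to i$ if there is a line from $j$ to $i$. The lines have the following properties.
\begin{itemize}
\item PropA: Each neuron has a feedback line $i\to i$ with delay $\Delta$.
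\item PropB: A line $j\to i$ has delay $\Delta_{ji}=\Delta-\delta_{ji}$, where $\delta_{ji}\ge0$ is called its {\em deficit}. Every neuron can be reached from every other one along lines.
\item PropC: A line carries at most one impulse at a time. On arrival, the impulse puts its target into the resting state and has no further effect.
\end{itemize}
For $N=1$ this is the construction of \cite{VS}.

Let $\rho(j,i)$ be the least total deficit of a route from $j$ to $i$. Put $L=\max\rho(j,i)$ and $\delta^*=\max\delta_{ji}$. Let $\ell\le N-1$ be the least integer such that each $\rho(j,i)$ is attained by a route of at most $\ell$ lines. We assume that
\begin{equation}\label{delays}
L+\delta^*<\Delta<W .
\end{equation}
At time $0$ all neurons are at rest and all lines are empty. The time of the $k$th spike of neuron $i$ is denoted $t_i(k)$.

Two cases are studied in detail. A network has {\em equal delays} if all $\delta_{ji}=0$; its wiring is arbitrary. The {\em ring} has $N\ge2$ neurons, numbered modulo $N$. Besides the feedback lines it has only the lines $i-1\to i$, each with deficit $\delta>0$. For the ring, (\ref{delays}) reads $N\delta<\Delta<W$.

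\subsection{Biological justification}

Fast-spiking interneurons inhibit one another through fast shunting synapses, with delays which are short compared with the gamma period, \cite{Bartos2007}. They also form inhibitory autapses, which affect the precision of their spikes, \cite{Bacci2006}. PropC is the idealization of a fast chloride current adopted in \cite{VS}. CondC describes a neuron driven above threshold by many small inputs. Our initial state corresponds to the onset of a stimulus. The identity of the neurons and the restrictions on the delays are simplifications.

\section{Results}

Below, $c$ and $C$ are positive constants which may change from line to line, $x^+=\max(x,0)$, and $\bar\Phi=1-\Phi$ is the standard normal tail.

\subsection{Firing times: general relation}

A neuron is {\em restarted} at time $0$, at each of its spikes and at each inhibitory impulse it receives. Unless restarted again, it then fires after a waiting time with pdf $p^0$, independent of the past. The network can therefore be generated from independent samples of $p^0$. Neuron $i$ gets one sample for time $0$, one for each of its spikes, and one for each inhibitory impulse, counted in order of arrival. Simultaneous impulses are ordered arbitrarily.

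Let $d_i$ be the number of lines ending at $i$. Denote by $\xi_i(1)$ the sample for time $0$, and by $\xi_i(k+1)$ the sample for the impulse number $kd_i$. These variables are independent, with pdf $p^0$. Define $T_i(1)=\xi_i(1)$ and
\begin{equation}\label{rec}
T_i(k+1)=\max_{j\to i}\bigl(T_j(k)+\Delta_{ji}\bigr)+\xi_i(k+1).
\end{equation}
Iterating, we obtain the last passage time
\begin{equation}\label{lpp}
T_i(k)=\max_{i_1\to i_2\to\dots\to i_k=i}
\Bigl(\sum_{q=1}^k\xi_{i_q}(q)+\sum_{q=1}^{k-1}\Delta_{i_qi_{q+1}}\Bigr).
\end{equation}
We call $i_1,\dots,i_k$ a {\em path} and the index $q$ a {\em round}.

Choose $\kappa>0$ such that
\begin{equation}\label{kappa}
L+\delta^*+2\ell\kappa<\Delta,\qquad \Delta+(2\ell+1)\kappa<W_1^0 .
\end{equation}
Fix $K$. For each $i$, take the samples for time $0$, for the first $K-1$ spikes and for the first $(K-1)d_i$ impulses. There are at most $KN(N+1)$ such samples. Suppose that all of them lie within $\kappa$ of $W_1^0$. We first show that
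\begin{equation}\label{spread}
T_j(k)-T_i(k)\le\rho(j,i)+2\ell\kappa,\qquad k\le K.
\end{equation}
For $k\le\ell$, it suffices to use the constant path for $T_i(k)$. For $k>\ell$, let an optimal path for $T_j(k)$ be at $j'$ in round $k-\ell$. Then
\begin{align*}
T_j(k)&\le T_{j'}(k-\ell)+\ell(W_1^0+\Delta+\kappa)-\rho(j',j),\\
T_i(k)&\ge T_{j'}(k-\ell)+\ell(W_1^0+\Delta-\kappa)-\rho(j',i).
\end{align*}
The second line uses a route of least deficit, padded with feedback lines. The triangle inequality for $\rho$ now gives (\ref{spread}).

Apply (\ref{spread}) in both directions and use $\rho(j,i)\le\delta_{ji}$. By (\ref{kappa}), for every line $j\to i$,
\begin{equation}\label{arrive}
T_i(k)<T_j(k)+\Delta_{ji}\le T_i(k)+\Delta+2\ell\kappa<T_i(k)+W_1^0-\kappa .
\end{equation}

Consider the schedule in which each neuron $i$ fires at $T_i(1),\dots,T_i(K)$. By (\ref{arrive}), all $d_i$ impulses of round $k$ reach $i$ after its $k$th spike and before any new waiting time can expire. The last of them is the impulse number $kd_i$, so the next spike comes at the time (\ref{rec}). Each line is free when it is needed, since $T_j(k+1)>T_j(k)+\Delta$. Impulses from the $K$th and later spikes arrive after $T_i(K)$. Thus the schedule obeys all the rules of the network. The samples determine the evolution uniquely, and we have proved the following.

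\begin{theorem}\label{th1}
Assume CondA, CondB, PropA--PropC and (\ref{kappa}), and let the network start from rest. With probability at least $1-KN(N+1)\,\Prob(|\xi-W_1^0|>\kappa)$,
\[
t_i(k)=T_i(k)\quad\text{for all $i$ and all $k\le K$.}
\]
\end{theorem}

Under CondC and (\ref{delays}), a fixed network admits a fixed $\kappa$ for all small $\sigma$. The exceptional probability is then at most $C_0KN(N+1)e^{-c_0\kappa/\sigma}$, so the relation holds for $e^{c/\sigma}$ cycles.

As an example, take the complete network with equal delays. The increments of $\max_iT_i(k)$ are independent, with pdf $Np^0(t-\Delta)(1-P^0(t-\Delta))^{N-1}$.

\subsection{Precision of firing: general relations}\label{blocks}

Here the network is fixed, and constants may depend on it. Put $\eta_i(q)=(\xi_i(q)-W_1^0)/\sigma$. The {\em value} of a path is the sum of $\sigma\eta$ along it minus the sum of its deficits. Then
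\[
U_i(k)=T_i(k)-kW_1^0-(k-1)\Delta
\]
is the largest value of a path ending at $i$ in round $k$.

Let $k\ge m>2\ell$. Divide the rounds into $n=\lfloor k/m\rfloor$ blocks of length $m$, adding the remainder to the last block. Let $M_\nu$ be the largest value of a path within block $\nu$, with both ends free. The $M_\nu$ are independent.

The ends of an optimal path in a block can be moved to any two prescribed neurons by rerouting its first and last $\ell$ rounds. This costs at most $R_\nu=2L+4\ell\sigma\max|\eta|$, where the maximum is over those rounds. We have $(\E R_\nu^2)^{1/2}\le R$, where $R=2L+C\sigma$. Write
\begin{equation}\label{decomp}
U_i(k)=\sum_{\nu=1}^nM_\nu+\mathcal E .
\end{equation}
Rerouting gives $-\sum R_\nu\le\mathcal E\le0$. It also shows that $U_i(k)-M_\nu$ lies in $[F-R_\nu,F]$, where $F$ is the sum of the best values available before and after block $\nu$. This $F$ does not depend on the block. So replacing block $\nu$ by an independent copy changes $\mathcal E$ by at most $\max(R_\nu,R_\nu')$, the prime referring to the copy. Using the Efron--Stein inequality for the variance, we get
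\begin{equation}\label{error}
|\E\mathcal E|\le nR,\qquad \Var\mathcal E\le nR^2 .
\end{equation}
The same holds with $\max_iU_i(k)$ in place of $U_i(k)$. Since $M_\nu$ is $\sigma$-Lipschitz in each $\eta_i(q)$, Burkholder's inequality gives
\begin{equation}\label{fourth}
\E(M_\nu-\E M_\nu)^4\le C\sigma^4m^2 .
\end{equation}

These bounds yield a criterion which we use twice. Suppose that for every large integer $\theta$ one can choose $m=m(\theta,\sigma)$ so that, as $\sigma\to0$,
\begin{equation}\label{crit}
\frac km\to\infty,\qquad
\frac{\Var M_1}{m\sigma^2}\to D(\theta),\qquad
\limsup\frac{R^2}{m\sigma^2}\le\frac C\theta .
\end{equation}
Suppose also that $D(\theta)\to D$ as $\theta\to\infty$, and that $\sigma\ln k\to0$. Then
\begin{equation}\label{clt}
\frac{t_i(k)-\E T_i(k)}{\sigma\sqrt k}\ \Longrightarrow\ \mathcal N(0,D).
\end{equation}
Indeed, center (\ref{decomp}) and divide it by $\sigma\sqrt k$. By (\ref{fourth}) and Lyapunov's theorem, the sum over blocks tends to $\mathcal N(0,D(\theta))$. By (\ref{error}), the remainder has limiting variance at most $C/\theta$. Let $\theta\to\infty$, and replace $T_i(k)$ with $t_i(k)$ by Theorem~\ref{th1}.

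Now let the delays be equal, so that $R=C\sigma$. Take independent standard normal weights $g_i(q)$ and put
\[
G_k=\max_{i_1\to\dots\to i_k}\sum_{q=1}^kg_{i_q}(q).
\]
Applied to these weights, (\ref{decomp}) and (\ref{error}) give
\[
\limsup_{k\to\infty}\Bigl|\sqrt{\Var G_k/k}-\sqrt{\Var G_m/m}\Bigr|\le C/\sqrt m .
\]
Therefore the limit
\begin{equation}\label{D}
D=\lim_{k\to\infty}\frac{\Var G_k}{k}
\end{equation}
exists. For fixed $m$, CondC implies that $M_1/\sigma$ converges to $G_m$ in law, together with its variance. So the criterion applies with $m=\theta$.

\begin{theorem}\label{th2}
Fix a network with equal delays under the assumptions of Sec.~\ref{methods}. If $\sigma\to0$, $k\to\infty$ and $\sigma\ln k\to0$, then (\ref{clt}) holds with $D$ given by (\ref{D}). This constant depends on the wiring only.
\end{theorem}

\subsection{Precision for equal delays and large degree}

Suppose that at least $d\ge2$ lines leave each neuron, the feedback line included. Let $\mu_d$ be the mean of the largest of $d$ independent standard normal variables. A path which always steps to its best available target shows that $\E G_k\ge k\mu_d$.

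Take $0\le u<\mu_d$ and $\psi(x)=(x-u)^+$. Let $e$ run over the $Nk$ pairs (neuron, round). The derivative $\partial G_k/\partial g_e$ is the indicator that $e$ lies on the optimal path. Hence $\sum_e\psi(g_e)\,\partial G_k/\partial g_e\ge G_k-ku$. Gaussian integration by parts gives
\[
k(\mu_d-u)\le\E\Bigl[G_k\sum_e\bigl(g_e\psi(g_e)-\psi'(g_e)\bigr)\Bigr].
\]
The terms of this sum are independent and centered. Each has variance $\E\psi^2+\E\psi'^2\le2\bar\Phi(u)$; here we used $\bar\Phi(u+y)\le2\bar\Phi(u)\bar\Phi(y)$ for $u,y\ge0$. By the Cauchy--Schwarz inequality,
\[
D\ge\frac{(\mu_d-u)^2}{2N\bar\Phi(u)} .
\]
For large $d$ choose $\bar\Phi(u)=1/d$. The classical asymptotics of normal maxima gives $\mu_d-u\sim\gamma/\sqrt{2\ln d}$, where $\gamma$ is Euler's constant. For the remaining $d$ choose $u=0$. This proves the following.

\begin{theorem}\label{th3}
There is an absolute constant $c>0$ such that, if at least $d\ge2$ lines leave each neuron, the constant (\ref{D}) satisfies
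\[
D\ge\frac{c\,d}{N\ln d}.
\]
\end{theorem}

For the complete network, $D$ is the variance of the largest of $N$ normal variables, so $D\sim\pi^2/(12\ln N)$. The bound is therefore of the right order at $d=N$.

\subsection{Precision for equal delays and well-mixed wiring}

Theorem~\ref{th3} still allows a sparse network to average over $N/d$ groups of neurons. We now exclude this for well-mixed wiring. The idea is that one exceptionally late neuron can delay the whole network. It comes from the theory of noisy fronts of Brunet, Derrida, Mueller and Munier \cite{BDMM}.

Let $A_{ji}=1$ if $j\to i$, and $A_{ji}=0$ otherwise. Assume that all row and column sums of $A$ equal $d\le N/2$, and that in operator norm
\begin{equation}\label{spec}
\Bigl\|A-\frac dN\mathbf 1\mathbf 1^T\Bigr\|\le\sqrt{bd},\qquad b\ge1 .
\end{equation}
In this subsection constants depend on $b$ only, and $d$ is large in terms of $b$. Put
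\[
\beta=\sqrt{2\ln d},\qquad m=\bigl\lceil\ln N/\sqrt{\ln d}\,\bigr\rceil .
\]

We need three preliminary facts. First, the entries of $(A/d)^q$ differ from $1/N$ by at most $(b/d)^{q/2}$. Hence
\begin{equation}\label{mix}
\frac1{2N}\le\bigl((A/d)^q\bigr)_{ji}\le\frac2N,\qquad q\ge m-1 .
\end{equation}
Second, for a set $S$ of neurons, the vector $A^T1_S$ has sum $d|S|$ and squared norm at most $d^2|S|^2/N+bd|S|$. By the Cauchy--Schwarz inequality, $S$ has at least
\begin{equation}\label{expand}
\tfrac12\min(N,\,d|S|/b)
\end{equation}
targets. The same bound holds for the number of its sources.

Third, let $Z$ be the $n'$th largest of $n$ independent standard normal variables, where $n/n'\ge r$ and $r$ is large. Then
\begin{equation}\label{order}
\E\bigl(\sqrt{2\ln r}-Z\bigr)^+\le\frac{C\ln\ln r}{\sqrt{\ln r}} .
\end{equation}
To see this, define $u$ by $\bar\Phi(u)=2/r$, so that $\sqrt{2\ln r}-u\le C\ln\ln r/\sqrt{\ln r}$. For $y\le u$, the number of variables above $y$ is binomial with mean at least $2n'$. Chebyshev's inequality gives $\Prob(Z<y)\le4\Phi(y)/(r\bar\Phi(y))$. The integral of this bound over $y\le u$ is at most $C/u$, and (\ref{order}) follows.

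Now write $G=G_k$, and fix a stretch of rounds $t+1,\dots,t+3m$ with $t\ge1$ and $t+3m<k$. Let $X_i$ be the best total over rounds $1,\dots,t$ of a path which can step next to $i$. Let $Y_j$ be the best total over rounds after $t+3m$ of a path which can be entered from $j$. Put $\Sigma_X=\sum_ie^{\beta X_i}$ and $\Sigma_Y=\sum_je^{\beta Y_j}$. Bounding the maximum over paths in the stretch by a sum, and using (\ref{mix}) and $e^{\beta^2/2}=d$, we get
\begin{equation}\label{upper}
\E\bigl[e^{\beta G}\mid X,Y\bigr]\le2e^{H_0},\qquad
H_0=3m\beta^2+\ln\frac{\Sigma_X\Sigma_Y}{dN}.
\end{equation}
In particular, $\E(\beta G-H_0)^+\le2$.

We construct a path which nearly attains this bound and whose middle third is chosen without knowledge of later rounds. Choose a level $z$ to maximize $e^{\beta z}|\{i:X_i\ge z\}|$. Summing $e^{\beta X_i}$ in decreasing order shows that this maximum is at least $\Sigma_X/(1+\ln N)$. The set $\{i:X_i\ge z\}$ contains all targets of some neuron, so it has at least $d$ elements. After trimming it if necessary, we obtain a set $S_0$ of size $n_0$ such that
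\begin{equation}\label{level}
X_i\ge z\ \text{ on }S_0,\qquad d\le n_0\le N/2,\qquad
n_0e^{\beta z}\ge\frac{\Sigma_X}{3(1+\ln N)} .
\end{equation}
Define $z'$, $S_0'$ and $n_0'$ from $Y$ in the same way. The construction has three steps.

\begin{enumerate}
\item[a:] Choose integers $n_1,\dots,n_m$ in $[d,N/2]$ with $n_m=d$ and $|\ln(n_l/n_{l+1})|\le2\sqrt{\ln d}$ for $0\le l<m$. This is possible by the choice of $m$. Given $S_l$, keep its $\lceil2bn_{l+1}/d\rceil$ neurons with the largest weights in round $t+l+1$. Let $Z_l$ be the smallest weight kept. By (\ref{expand}), the kept neurons have at least $n_{l+1}$ targets. Take $n_{l+1}$ of these as $S_{l+1}$. Apply (\ref{order}) with $r=dn_l/(3bn_{l+1})$ and expand $\sqrt{2\ln r}$ around $\beta$. This gives
\begin{equation}\label{step}
\E\Bigl(\beta^2+\ln\frac{n_l}{n_{l+1}}-\beta Z_l\Bigr)^+\le C\ln\ln d .
\end{equation}
\item[b:] In round $t+m+1$, take the neuron of $S_m$ with the largest weight. Then step to the best target in each round up to $t+2m$. Call this the {\em greedy segment}. Each of its $m$ weights is the largest of $d$ fresh normal variables, and satisfies (\ref{step}) without the term $\ln(n_l/n_{l+1})$.
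\item[c:] Repeat step a backwards in time, with sources in place of targets. Start from $S_0'$ in round $t+3m$, and choose the final size $n_m'=\lfloor N/2\rfloor$. This gives a set $S_m'$ in round $t+2m$ which depends on later rounds only.
\end{enumerate}

Let $H$ be the sum of $z$, $z'$, the $2m$ smallest kept weights and the $m$ greedy weights. The logarithms in (\ref{step}) add up to $\ln(n_0/d)+\ln(n_0'/\lfloor N/2\rfloor)$. Also, $\ln(1+\ln N)\le Cm\ln\ln d$. So (\ref{level}) and (\ref{step}) give $\E(H_0-\beta H)^+\le Cm\ln\ln d$. Together with (\ref{upper}),
\begin{equation}\label{deficit}
\beta\,\E(G-H)^+\le C_1m\ln\ln d .
\end{equation}

The greedy segment moves as a random walk with transition matrix $A/d$, independently of $S_m'$. By (\ref{mix}), it ends in $S_m'$ with probability at least $1/6$. In that case it is part of a complete path whose total is at least $H$. Put $x=(12C_1m\ln\ln d+1)/\beta$. By (\ref{deficit}) and Markov's inequality, with probability at least $1/12$ the greedy segment lies on a path whose total is at least $G-x+1/\beta$.

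Add $y=x/m$ to each greedy weight, and let $\tilde G$ be the new optimum. Always $\tilde G\ge G$, and therefore
\begin{equation}\label{gain}
\E\tilde G-\E G\ge\frac1{12\beta}.
\end{equation}
Let $\mathcal F_q$ be generated by the first $q$ rounds. The addition does not alter the greedy choices, so it is an injective piecewise translation. The law of the new weights thus has a density $Q$ with respect to the old law. On the image of the map, $Q=\prod e^{y\tilde g-y^2/2}$, the product being over the new greedy weights $\tilde g$. This density is $\mathcal F_{t+2m}$-measurable, and $\E[Q\mid\mathcal F_{t+m}]=1$. The largest $Z$ of $d$ normal variables satisfies $\E e^{yZ}\le e^{y\beta+y^2/2}$ by Gaussian concentration. Hence
\[
\E Q^2=\bigl(e^{y^2/2}\,\E e^{yZ}\bigr)^m\le e^{x\beta+x^2/m}\le e^{Cm\ln\ln d}.
\]

Put $\Gamma=\E[G\mid\mathcal F_{t+2m}]-\E[G\mid\mathcal F_{t+m}]$. Then $\E\tilde G-\E G=\E[Q\Gamma]$. By (\ref{gain}) and the Cauchy--Schwarz inequality, $\E\Gamma^2\ge e^{-Cm\ln\ln d}$. The martingale increments $\Gamma$ of disjoint stretches are orthogonal, and there are $k/(3m)-O(1)$ such stretches. Therefore $D\ge e^{-Cm\ln\ln d}$, with a larger $C$. Since $m\le2\ln N/\sqrt{\ln d}$, we arrive at the following.

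\begin{theorem}\label{th4}
For each $b\ge1$ there are $d_0$ and $C$ with the following property. If all in- and out-degrees equal $d$, where $d_0\le d\le N/2$, and (\ref{spec}) holds, then the constant (\ref{D}) satisfies
\[
D\ge N^{-\epsilon(d)},\qquad \epsilon(d)=\frac{C\ln\ln d}{\sqrt{\ln d}} .
\]
\end{theorem}

By Friedman's theorem \cite{Friedman}, the nontrivial eigenvalues of a uniformly random undirected graph of fixed degree $d-1\ge3$ have modulus at most $2\sqrt{d-2}+o(1)$, with probability tending to one as $N\to\infty$. After the feedback lines are added, such a graph satisfies (\ref{spec}) with $b=9$. So for any $\epsilon>0$, large random networks of a sufficiently large fixed degree have $D\ge N^{-\epsilon}$.

\subsection{Brownian limit for the ring}\label{brown}

Let $B_i$ be independent standard Brownian motions, with $i$ taken modulo $N$. Let $\mathcal K$ be the set of vectors $x$ with $x_i\ge x_{i-1}-1$ for all $i$. For $x\in\mathcal K$ define
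\begin{equation}\label{X}
X_i(\theta)=\sup\Bigl\{x_{i-r}-r+\sum_{l=0}^r\bigl(B_{i-r+l}(s_{l+1})-B_{i-r+l}(s_l)\bigr)\Bigr\}.
\end{equation}
The supremum is over the number of switches $r\ge0$ and the times $0=s_0\le\dots\le s_{r+1}=\theta$.

Divide $[0,\theta]$ into $J$ intervals on which every $B_i$ varies by at most $1/4$. The sum in (\ref{X}) is then at most $(r+J)/4$ in modulus, so only boundedly many $r$ matter. It follows that $X$ is finite and continuous. Splitting at the last switch gives
\[
X_i(\theta)=B_i(\theta)+\max\Bigl\{x_i,\ \sup_{s\le\theta}\bigl(X_{i-1}(s)-1-B_i(s)\bigr)\Bigr\}.
\]
Thus $X$ starts at $x$ and stays in $\mathcal K$. The process $X_i-B_i$ is nondecreasing, and grows only when $X_i=X_{i-1}-1$.

Put $\varepsilon=\sigma/\delta$ and $\theta=k\varepsilon^2$. Suppose that $\varepsilon\to0$, $N\le\varepsilon^{-1/2}$ and $1\le\theta\le\varepsilon^{-1/2}$. We claim that, for $x=0$ and a suitable coupling,
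\begin{equation}\label{couple}
\max_i\bigl|U_i(k)/\delta-X_i(\theta)\bigr|\to0\quad\text{in probability.}
\end{equation}
We follow the method used by Bodineau and Martin \cite{BM} for thin rectangles. The variable $U_i(k)/\delta$ is given by (\ref{X}) with two changes. The $s_l$ must be distinct multiples of $\varepsilon^2$, and $B_i(q\varepsilon^2)$ is replaced by $w_i(q\varepsilon^2)=\varepsilon\sum_{p\le q}\eta_i(p)$.

We use the strong approximation theorem in the uniform form of \cite{Sakh}. Under CondC, the first $k$ partial sums of the $\eta_i(p)$ can be coupled with a Brownian motion so that the largest discrepancy exceeds $y$ with probability at most $Cke^{-cy}$. The constants depend on $c_0,C_0$ only. Put $\Lambda=\ln(1/\varepsilon)$. By this theorem and a union bound for Brownian increments, with probability tending to one,
\[
|w_i-B_i|\le\varepsilon\Lambda^2\ \text{ on the grid},\qquad
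|B_i(s)-B_i(s')|\le\Lambda\max(|s-s'|,\varepsilon^2)^{1/2},
\]
for all $i$ and all times up to $\theta$.

On this event we may take $J=\lceil16\Lambda^2\theta\rceil$. Comparison with the path without switches shows that only $r\le J$ matters in either problem. Such switching times can be made distinct grid points by moving each by at most $(J+2)\varepsilon^2$. The two optima therefore differ by at most
\[
CJ\bigl(\varepsilon\Lambda\sqrt J+\varepsilon\Lambda^2\bigr)\le C\varepsilon^{1/4}\Lambda^4,
\]
which proves (\ref{couple}).

\subsection{Period and precision for the ring}

Here $N$ and $\delta$ are fixed. We find a martingale for $X$ by averaging over an independent random terminal profile. Dunlap, Gu and Komorowski \cite{DGK} used this device for the KPZ equation on a torus.

Let $u_0=0$, let $u_1<\dots<u_{N-1}$ be an ordered uniform sample from $[0,N]$, and set $u_{i+N}=u_i+N$. The $N$ gaps of $u$ are uniform on a simplex, and hence exchangeable. The sequence $y_i=i-u_i$ is periodic. For $x\in\mathcal K$, the sequence $a_i=x_i+i$ is nondecreasing. Define
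\[
\Psi(x)=\E\max_i(x_i+y_i)=\E\max_i(a_i-u_i).
\]
Its partial derivatives are
\begin{equation}\label{pi}
\pi_i(x)=\Prob\bigl(u_{i+q}-u_i>a_{i+q}-a_i,\ q=1,\dots,N-1\bigr).
\end{equation}

Throw $N-1$ independent uniform points on the circle of length $N$, and let $c_j$ count those in the arc $[a_j,a_{j+1})$. Then $\pi_i=\E\phi_i(c)$, where $\phi_i$ is the indicator of the conditions
\[
c_i+\dots+c_{i+q-1}<q,\qquad q=1,\dots,N-1 .
\]
The vector $c$ is multinomial, with probabilities $(a_{j+1}-a_j)/N$. So the $\pi_i$, and with them $\Psi$, are polynomials on $\mathcal K$. If $a_i=a_{i-1}$, then $c_{i-1}=0$ and the condition with $q=N-1$ fails. Therefore
\begin{equation}\label{bc}
\pi_i=0\quad\text{when }x_i=x_{i-1}-1 .
\end{equation}

Let $c'$ be the vector of counts for $N-2$ points, and let $e_j$ be the $j$th unit vector. Differentiating the multinomial law gives
\[
\frac{\partial\pi_i}{\partial x_i}
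=\frac{N-1}N\,\E\bigl[\phi_i(c'+e_{i-1})-\phi_i(c'+e_i)\bigr]
=\frac{N-1}N\,\E\phi_i(c').
\]
The last equality holds because $\phi_i$ does not involve $c_{i-1}$ and vanishes when $c_i\ge1$. The cycle lemma \cite{DM} states that a sequence of integers not exceeding $1$, with sum $s>0$, has exactly $s$ cyclic shifts whose partial sums are all positive. Applied to the numbers $1-c_j'$, it gives $\sum_i\phi_i(c')=2$. So the Laplacian of $\Psi$ is the constant $2(1-1/N)$. In It\^o's formula the reflection terms vanish by (\ref{bc}), and we obtain
\begin{equation}\label{ito}
\Psi(X(\theta))=\Psi(x)+\Bigl(1-\frac1N\Bigr)\theta+\sum_i\int_0^\theta\pi_i(X(s))\,dB_i(s).
\end{equation}

Next we check that the uniform law of the gaps $a_{i+1}-a_i$ is stationary. This is an instance of the skew symmetry studied in \cite{Williams}, but it also follows directly from (\ref{ito}). Write (\ref{X}) as $X_i(\theta)=\max_j(x_j+M_{ji})$, and put $y_j'=\max_i(M_{ji}+y_i)$, with $y$ independent of $B$. Taking expectations in (\ref{ito}),
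\[
\E\max_j(x_j+y_j')=\Psi(x)+(1-1/N)\theta,\qquad x\in\mathcal K .
\]
Since $y_j'\ge y_{j+1}'-1$, the sequence $u_j'=j-y_j'$ is nondecreasing. Differentiate the identity with respect to $x_0$ in the interior of $\mathcal K$. We find that (\ref{pi}) with $i=0$ holds for $u'$ as well as for $u$. These joint tail probabilities determine the law of the ordered vector $(u_q'-u_0')_{q=1}^{N-1}$. So the gaps of $u'$ are uniform.

Reversal of time and of the ring shows that the arrays $(M_{ji})$ and $(M_{-i,-j})$ have the same law. Hence, if $x_i=y_{-i}$, then $(X_i(\theta))$ has the law of $(y'_{-i})$. Both profiles have uniform gaps, which proves stationarity.

For this initial law, the martingale in (\ref{ito}) has variance $\theta N\,\E\pi_0^2$. Put $n=N-1$. By (\ref{pi}), $\E\pi_0^2$ is the probability that three independent ordered uniform samples $a,u,\tilde u$ of size $n$ satisfy $a_q<u_q$ and $a_q<\tilde u_q$ for all $q$. Read the $3n$ points from left to right. They form a uniformly random word with $n$ copies of each of three letters. The event says that in every initial part of the word, the first letter occurs at least as often as each of the other two. By Kreweras' theorem \cite{Kreweras,BMe}, the number of such words is
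\[
\frac{4^n}{(n+1)(2n+1)}\binom{3n}{n}.
\]
Dividing by $(3n)!/(n!)^3$ and multiplying by $N$, we get
\begin{equation}\label{DN}
N\,\E\pi_0^2=D_N=\frac{4^{N-1}\bigl((N-1)!\bigr)^2}{(2N-1)!}.
\end{equation}

Replacing the stationary initial profile by $x=0$ changes each $X_i$ by at most $N$. Also, $|\Psi(x)-\max_ix_i|\le N$. So for $x=0$ and $\theta\to\infty$,
\begin{equation}\label{limits}
\frac1\theta\,\E\max_iX_i(\theta)\to1-\frac1N,\qquad
\frac1\theta\Var\max_iX_i(\theta)\to D_N .
\end{equation}

Return to Sec.~\ref{blocks} and take $m=\lceil\theta\delta^2/\sigma^2\rceil$. By (\ref{couple}), $M_1/\delta$ converges in law to $\max_iX_i(\theta)$. By (\ref{fourth}), its mean and variance converge too. Since $R$ is bounded, (\ref{crit}) holds when $k\sigma^2\to\infty$. Likewise, (\ref{decomp}) and (\ref{error}) give
\[
\frac{\delta\,\E U_i(k)}{k\sigma^2}=\frac1\theta\,\E\max_iX_i(\theta)+O(1/\theta)+o(1).
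\]
Letting $\theta\to\infty$ and using (\ref{limits}), we obtain the following.

\begin{theorem}\label{th5}
Fix a ring with $N\delta<\Delta<W$, under the assumptions of Sec.~\ref{methods}. Let $\sigma\to0$, $k\sigma^2\to\infty$ and $\sigma\ln k\to0$. Then the mean period is
\[
\frac{\E T_i(k)}k=W_1^0+\Delta+\frac{\sigma^2}{\delta}\Bigl(1-\frac1N+o(1)\Bigr),
\]
and (\ref{clt}) holds with $D=D_N$ from (\ref{DN}).
\end{theorem}

Thus $D_2=2/3$, $D_3=8/15$, and $D_N\sim\frac12\sqrt{\pi/N}$. These values depend neither on $\delta$ nor on the neuronal model. The number $D_N$ itself is known: it is the low-density limit of the diffusion constant of $N$ exclusion particles on a ring, found by another method by Derrida, Evans and Mukamel \cite{DEM}.

\subsection{Firing front in a long ring}

Now let $N$, $\delta$ and $k$ vary as $\sigma\to0$, with $\Delta<W$ fixed, so that
\begin{equation}\label{regime}
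N\delta\le\frac\Delta2,\qquad N^2\sigma\le\delta,\qquad
\theta=\frac{k\sigma^2}{\delta^2}\to\infty,\qquad\frac\theta N\to0 .
\end{equation}
For instance, one may take $\delta=\Delta/(2N)$ and any $N\to\infty$ with $N^3\sigma\le\Delta/2$.

Condition (\ref{kappa}) holds with $\kappa=c/N$. Then $\kappa/\sigma\ge c/\varepsilon$, while $k$ and $N$ are at most powers of $1/\varepsilon$. By Theorem~\ref{th1}, $t_i(k)=T_i(k)$ for all $i$ with probability tending to one. The hypotheses of (\ref{couple}) hold as well.

Let $X^\infty$ be defined by (\ref{X}) with $x=0$ and with independent $B_i$ for all integers $i$. Put $i(v)=\lfloor2^{5/3}\theta^{2/3}v-\theta\rfloor$. Ferrari, Spohn and Weiss \cite[Eq.~(2.6) and Theorem~2.4]{FSW} proved that, as $\theta\to\infty$,
\begin{equation}\label{fsw}
\frac{X^\infty_{i(v)}(\theta)-\theta}{(2\theta)^{1/3}}\ \Longrightarrow\ \mathcal A_1(v)
\end{equation}
in finite-dimensional distributions, where $\mathcal A_1$ is the Airy$_1$ process.

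It remains to compare the ring with the infinite chain. Fix finitely many $v$. The corresponding indices $i(v)$ lie in an interval of length $o(N)$. We can therefore couple the two systems so that all paths which end at these indices and have $r\le N/2$ take the same values in both.

For fixed $r\ge1$ and fixed endpoint, consider the supremum of the Brownian sum in (\ref{X}). On the chain, its mean is at most $C\sqrt{r\theta}$, by \cite[Proposition~3.1]{FSW} and Brownian scaling. Two paths on the ring overlap at least as much as their lifts to the chain. So the Sudakov--Fernique inequality gives the same bound on the ring. By Gaussian concentration, in either system the supremum exceeds $C\sqrt{r\theta}+r/4$ with probability at most $e^{-r^2/(32\theta)}$.

Sum over $r>N/2$ and use $\theta/N\to0$. With probability tending to one, all paths with $r>N/2$ have value below $-N/4$, while the path without switches has value above $-N/4$. So the two systems agree at the chosen indices. Together with (\ref{couple}) and (\ref{fsw}), this gives the last result.

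\begin{theorem}\label{th6}
For rings satisfying the assumptions of Sec.~\ref{methods} and (\ref{regime}),
\[
\frac{t_{i(v)}(k)+\Delta-k\bigl(W_1^0+\Delta+\sigma^2/\delta\bigr)}{(2k\sigma^2\delta)^{1/3}}
\ \Longrightarrow\ \mathcal A_1(v)
\]
in finite-dimensional distributions.
\end{theorem}

In particular, the limiting law of a single firing time is, up to scale, the Tracy--Widom law of the Gaussian orthogonal ensemble.

\section{Conclusions and discussion}

We have expressed the firing times of a network with delayed fast inhibition through the ISIs of an isolated neuron, Eq.~(\ref{lpp}). The relation holds for any strongly connected wiring under the conditions of Sec.~\ref{methods}. The perfect integrator and the suprathreshold leaky integrate-and-fire neuron with small input impulses satisfy these conditions.

Each neuron is timed by the latest of its inputs, so the network combines its noises by taking maxima. This operation stays nonlinear however weak the noise is, which is why the $1/N$ law can fail even when all neurons have equal influence. With equal delays, the complete network reduces the variance only by a factor of order $\ln N$. A well-mixed network of growing degree reduces it by at most $N^{o(1)}$. The ring of Theorem~\ref{th5}, with only one connection per neuron besides the autapse, reduces it by a factor of order $\sqrt N$.

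The results have two limitations. First, they describe the synchronous rhythm which follows a start from rest. At fixed $\sigma$, a rare long or short waiting time eventually breaks the relation (\ref{lpp}), and we make no claim about the stationary regime reached afterwards. Second, $D$ is defined by taking the noise to zero in a fixed network, and only then is its dependence on $N$ examined. Among the limit theorems, only Theorem~\ref{th6} treats a joint limit.

We have not proved that the $1/N$ law fails for every wiring. For equal delays, Theorem~\ref{th3} leaves open the networks whose minimal out-degree stays bounded.

\end{document}
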